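\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\h}{\mathbf{h}}
\newcommand{\Lk}{\mathsf{L}}
\newcommand{\Ky}{\mathsf{K}}

\begin{document}
\title{MAC with Action-Dependent States and a Forecast: Non-Additive Capacity and No Single-Letter Formula of the Usual Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the action-dependent multiple-access channel (MAC) of Dikstein, Permuter and Shamai, the informed encoder chooses its actions knowing only the messages, and the capacity region has a single-letter description. We ask what happens if this encoder first observes, noncausally, an i.i.d.\ forecast of the state. We prove that no description of the usual form survives, even with one message and one transmitter. Consider any formula that maximizes a Lipschitz function of joint entropies over distributions with a fixed factorization, using one channel letter and finitely many auxiliary variables of unbounded finite cardinality. Its distance from the capacity is unbounded as the channel ranges over all finite alphabets. Linear side conditions on the entropies are allowed, provided that they can all hold strictly. Capacity also ceases to be additive: for every $\epsilon>0$ there are two channels of capacity at most $\epsilon$ whose product has capacity at least $1/\epsilon$. The channels are explicit, and the converse rests on the finite-field Kakeya maximal inequality for curves. Finally, the dual lossless source coding problem keeps a single-letter solution, while the channel formula that duality predicts from it can be an arbitrarily small fraction of the capacity.
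\end{abstract}

\section{Introduction}

Coding for a memoryless channel whose state is known at the transmitter is among the best understood parts of information theory. The state may describe interference, fading or the defects of a memory. In some systems the transmitter can also influence it. Encoding then has two stages: the transmitter takes actions, observes the resulting states, and chooses its channel input.

Dikstein, Permuter and Shamai \cite{DPS} studied such a system with two users, the Action-MAC. An uninformed encoder knows a common message $M_1$. An informed encoder knows $M_1$ and a private message $M_2$, takes actions $A^n$, and sees the states $S^n$ noncausally. They showed that the capacity region is the closure of the set of pairs with
\begin{align}
R_2&\le I(U;Y|X_1)-I(U;S|A,X_1),\nonumber\\
R_1+R_2&\le I(X_1,U;Y)-I(X_1,U;S|A)\label{eq:DPS}
\end{align}
for some distribution $P_{X_1}P_{A|X_1}P_{S|A}P_{U|S,A,X_1}P_{X_2|X_1,S,U}P_{Y|X_1,X_2,S}$. They interpret the action as the input to a noisy public relay whose output the transmitter monitors.

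In this model the action is taken blindly. A transmitter that can monitor the relay after using it may well know something about its condition beforehand. In this paper we give the informed encoder an i.i.d.\ sequence $F^n$, the \emph{forecast}, before it acts. The order of events is
\[
F^n\ \longrightarrow\ A^n(M_1,M_2,F^n)\ \longrightarrow\ S^n\ \longrightarrow\ X_2^n(M_1,M_2,F^n,S^n)\ \longrightarrow\ Y^n .
\]
What replaces (\ref{eq:DPS})? There is one receiver, the channel is memoryless, and each stage knows everything that the earlier ones knew. One therefore expects a second layer of binning and a second auxiliary variable. The duality principles of \cite{DPS} lead to the same guess.

We show that this guess fails, together with every other formula of the same general form (Definition~\ref{def:formula} and Theorem~\ref{thm:main}). The auxiliary alphabets may be arbitrarily large, and the channel that defeats a formula depends on that formula. The cause is a failure of additivity (Theorem~\ref{thm:add}). Two channels, each of negligible capacity, can together carry almost a full output symbol per use. Both phenomena occur without the uninformed encoder.

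Single-letter solutions for channels with state go back to Shannon \cite{Shannon} for causal state knowledge, and to Gel'fand and Pinsker \cite{GP} for noncausal knowledge. Somekh-Baruch, Shamai and Verd\'u \cite{SSV} added an uninformed cooperating encoder, and Weissman \cite{Weissman} introduced actions. The region (\ref{eq:DPS}) unites these two extensions. Single-letter solutions also exist when the actions adapt to past states \cite{CM}, when the other encoder learns the states strictly causally \cite{ZPS}, and when encoders with a common message have different causal observations \cite{Miretti}. Zhao, Chia and Weissman \cite{ZCW} let actions depend noncausally on a state in a compression problem. To our knowledge, the capacity problem with a noncausal observation both before and after the action has not been treated.

K\"orner \cite{Korner} asked what should count as a single-letter characterization. Agarwal \cite{Agarwal} ruled out a class of formulas with fixed auxiliary alphabets for channels with memory, using undecidability. Our channels are memoryless, and we assume no cardinality bounds. Some restriction on the form of a formula is needed in any such result. Li \cite{Li} describes very general capacity regions by formulas with alternating quantifiers, and a recent preprint \cite{BC} describes the broadcast capacity region through an affine slice of the entropic region. Neither type of description falls under our definition. Non-additive capacities are known for zero-error coding \cite{Haemers} and for quantum channels \cite{SY}. Here the quantity that fails to add is an ordinary Shannon capacity, with a known channel law and one receiver.

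Our converse uses a theorem of Ellenberg, Oberlin and Tao \cite{EOT}, which builds on Dvir's polynomial method \cite{Dvir}. Evaluating a low-degree curve at a random point so as to preserve entropy is the idea behind the mergers of Dvir and Wigderson \cite{DW}. Entropy forms of Kakeya problems appear in \cite{GR}. One of our two building blocks is related to Zamir's finite-field channel with one state at the encoder and another at the decoder \cite{Zamir}.

Section~\ref{sec:def} defines the model and the class of formulas. Section~\ref{sec:results} states the results and constructs the channels. Sections~\ref{sec:ach} and~\ref{sec:conv} bound their capacities from below and above, and Section~\ref{sec:noformula} deduces the main theorem. Section~\ref{sec:dual} treats duality, and Section~\ref{sec:concl} concludes.

\section{Notation and Problem Definition}\label{sec:def}

All alphabets are finite and logarithms are to base 2. We write $x_i^j=(x_i,\dots,x_j)$ and $x^j=x_1^j$. A \emph{channel} is a triple $W=(P_F,P_{S|A,F},P_{Y|X_1,X_2,S})$.

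\begin{definition}
In a $((2^{nR_1},2^{nR_2}),n)$ code, the messages $M_1,M_2$ are uniform, the forecast $F^n$ is i.i.d.\ with law $P_F$, and all three are independent. The uninformed encoder sends $X_1^n=f_1(M_1)$. The informed encoder takes the actions $A^n=f_A(M_1,M_2,F^n)$, observes $S^n\sim\prod_iP_{S|A,F}(s_i|A_i,F_i)$, and sends $X_2^n=f_2(M_1,M_2,F^n,S^n)$. The decoder estimates both messages from $Y^n\sim\prod_iP_{Y|X_1,X_2,S}(y_i|X_{1,i},X_{2,i},S_i)$.

The capacity region is the closure of the set of rate pairs for which the average error probability can be made to vanish. The \emph{capacity} $C(W)$ is the largest value of $R_1+R_2$ in this region.
\end{definition}

A channel is \emph{point-to-point} if $|\mathcal X_1|=1$. The pair $M=(M_1,M_2)$ is then a single message. A channel is \emph{deterministic} if $Y$ is a function of $(X_1,X_2,S)$; the state may still be random. In the product $W\times W'$ every variable is a pair, and each of the three laws is the product of the corresponding laws of $W$ and $W'$. Since all observations are noncausal, $n$ uses of the power $W^k$ are the same as $nk$ uses of $W$. Hence $C(W^k)=kC(W)$.

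\begin{definition}\label{def:formula}
A \emph{single-letter formula} $\Phi$ consists of the following data, none of which depends on the channel.
\begin{enumerate}
\item A \emph{factorization}. This is a list of variables $V_1,\dots,V_\nu$ made up of $F,A,S,X_1,X_2,Y$ and any auxiliary variables, with a set of parents for each variable among the earlier ones. The variable $F$ has no parents, the parents of $S$ are $(A,F)$, and those of $Y$ are $(X_1,X_2,S)$. Any other variable may be required to be a function of its parents.
\item An \emph{objective}. This is a Lipschitz function $\Gamma$ of the entropy vector $\h=(H(V_I))_{\emptyset\ne I\subseteq\{1,\dots,\nu\}}\in\mathbb R^{2^\nu-1}$.
\item A finite, possibly empty, list of \emph{side conditions} $\sigma_k(\h)\ge0$, where each $\sigma_k$ is a linear form.
\end{enumerate}
A distribution is \emph{admissible} for $W$ if it has this factorization and the factors of $F$, $S$ and $Y$ are those of $W$. The auxiliary alphabets may be any finite sets. The value $\Phi(W)$ is the supremum of $\Gamma(\h)$ over the admissible distributions that satisfy the side conditions, with $\sup\emptyset=-\infty$.
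\end{definition}

Any expression built from entropies and mutual informations by finitely many linear combinations, minima and maxima is a valid objective. A time-sharing variable is one more auxiliary variable. In particular, the capacity and sum-capacity formulas of \cite{GP,SSV,Weissman,DPS} have this form.

\section{Capacity Results for the Action-MAC with a Forecast}\label{sec:results}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $\mathcal W$ be the class of all channels, of all point-to-point channels, or of all deterministic point-to-point channels. Let $\Phi$ be a single-letter formula in the sense of Definition~\ref{def:formula}. If $\Phi$ has side conditions, assume that they all hold strictly for some admissible distribution of some channel in $\mathcal W$. Then
\[
\sup_{W\in\mathcal W}|\Phi(W)-C(W)|=\infty .
\]
\end{theorem}

The proof is in Section~\ref{sec:noformula}. It follows that no region shaped like (\ref{eq:DPS}) is correct in general.

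\begin{corollary}
Fix a factorization, finitely many linear forms $\sigma_k$, and nonzero pairs $(\alpha_k,\beta_k)$ of nonnegative numbers. There is a channel whose capacity region is not the closure of the set of pairs $R_1,R_2\ge0$ such that, for some admissible distribution,
\begin{equation}
\alpha_kR_1+\beta_kR_2\le\sigma_k(\h)\quad\text{for all }k.\label{eq:poly}
\end{equation}
\end{corollary}
\begin{IEEEproof}
Suppose that the two sets agree for every channel. A noiseless channel has achievable pairs with $R_1,R_2>0$. So some admissible distribution has $\sigma_k(\h)>0$ for all $k$, and its polygon (\ref{eq:poly}) is bounded. All the polygons are then bounded, since this depends only on the $(\alpha_k,\beta_k)$.

A polygon is nonempty exactly when all $\sigma_k(\h)\ge0$. By linear programming duality, its largest sum rate is then the minimum of finitely many fixed linear forms in $\h$. Thus $C$ is given by a formula to which Theorem~\ref{thm:main} applies, a contradiction.
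\end{IEEEproof}

\begin{theorem}\label{thm:add}
Let $\epsilon>0$.
\begin{enumerate}
\item There are deterministic point-to-point channels $W,W'$ with a common output alphabet $\mathcal Y$, $|\mathcal Y|>1$, such that
\[
C(W),\,C(W')\le\epsilon\log|\mathcal Y|,\qquad C(W\times W')\ge(1-\epsilon)\log|\mathcal Y| .
\]
The last rate is attained with block length one and no errors.
\item There are deterministic point-to-point channels with $C(W),\,C(W')\le\epsilon$ and $C(W\times W')\ge1/\epsilon$.
\end{enumerate}
\end{theorem}

The next lemma, proved in the Appendix, shows that the violation in part 1 is asymptotically the largest possible.

\begin{lemma}\label{lem:prod}
For all channels, $C(W\times W')\le C(W)+\log|\mathcal Y'|$.
\end{lemma}

\subsection{Special Cases}

Removing any one ingredient of the model leads back to a solved problem.

\emph{Case 1: No forecast.} For $|\mathcal F|=1$ the region is (\ref{eq:DPS}). The converse in \cite{DPS} bounds the sum rate by one term for each letter, and this step does not need the letters to have the same law. Capacity is therefore additive in this case.

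\emph{Case 2: No action.} For $|\mathcal A|=1$ we have the MAC of \cite{SSV} with the i.i.d.\ state $(F,S)$.

\emph{Case 3: No reaction to the state.} Suppose that $|\mathcal X_2|=1$, or that $S$ is a function of $(A,F)$. Then $(A^n,X_2^n)$ is chosen from the messages and $F^n$ alone. This is again the MAC of \cite{SSV}, now with state $F$ and informed input $(A,X_2)$.

Theorem~\ref{thm:add} also carries over to two neighboring models.

\emph{Case 4: Two rounds of actions.} Let the encoder act, observe a state sequence, act again, observe a second state sequence, and then transmit. Our model is the case in which the first action has no effect.

\emph{Case 5: Cooperating encoders with nested state information.} In the channels of Theorem~\ref{thm:add}, the state amounts to $(F,A,N)$ with $N$ drawn independently by nature. They can thus be read as MACs without actions and with one common message. One encoder knows $F^n$ and sends $A^n$, and the other knows $(F^n,N^n)$ and sends $X_2^n$. The same identification of an action with a channel input is used in \cite[App.~B]{DPS}.

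\subsection{The Channels}

Fix an integer $J\ge1$ and a power of two $g\ge2$. Put $\ell=3\log g$, and let $b>\ell$ be an integer, which will be large. For each \emph{level} $j=1,\dots,J$ put
\[
b_j=bg^{j-1},\qquad d_j=g^{J+1-j},\qquad \Lambda=b_jd_j=bg^J .
\]
Note that $\Lambda$ does not depend on $j$, and that $b_j\le\Lambda/g$.

Let $\mathbb F_j$ be the field with $2^{b_j}$ elements, identified in any fixed way with the strings of $b_j$ bits. The first $\ell$ bits of an element are its \emph{head}, and the rest are its \emph{tail}. A \emph{curve} of level $j$ is a polynomial
\[
\pi(\theta)=c_0+c_1\theta+\dots+c_{g-1}\theta^{g-1},\qquad c_0,\dots,c_{g-1}\in\mathbb F_j^{d_j}.
\]
Each coefficient has $\Lambda$ bits. The values of $\pi$ at any $g$ distinct points determine all its coefficients.

At each level we define two deterministic point-to-point channels, the \emph{lock} $\Lk_j$ and the \emph{key} $\Ky_j$. In both, the forecast $F$ is uniform and the state is $S=(F,A,N)$, where $N$ is fresh uniform randomness. The pair $(F,A)$ specifies a curve $\Pi$, and the pair $(N,X_2)$ specifies a point $\Theta\in\mathbb F_j$, as in Table~\ref{tab}. The output is
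\[
Y=(\Theta,\Pi(\Theta)),
\]
which has $\Lambda+b_j\le(1+1/g)\Lambda$ bits. Whatever nature chooses in one of the two channels, the encoder chooses in the other.

\begin{table}[h]
\caption{The two component channels}\label{tab}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
 & Forecast $F$ & Action $A$ & Randomness $N$ & Input $X_2$\\ \hline\hline
Lock $\Lk_j$ & $c_0$ & $(c_1,\dots,c_{g-1})$ & tail of $\Theta$ & head of $\Theta$\\ \hline
Key $\Ky_j$ & $(c_1,\dots,c_{g-1})$ & $c_0$ & head of $\Theta$ & tail of $\Theta$\\ \hline
\end{tabular}
\end{table}

Given a distribution $\lambda$ on $\{0,\dots,J\}$, we combine these components into a channel $W_\lambda$. Each letter has a \emph{type} $T\sim\lambda$. In a letter of type $t$, the active components are $\Ky_t$ (if $t\ge1$) and $\Lk_{t+1}$ (if $t<J$), in parallel. The forecast, the state and the output each consist of $T$ together with the corresponding variables of the active components. The action and the input have a coordinate for each of the $2J$ components, and inactive coordinates are ignored. Thus $W_\lambda$ is a deterministic point-to-point channel in which \emph{only $P_F$ depends on $\lambda$}.

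Finally, to \emph{thin} a channel by $\rho\in(0,1]$ is to make each letter idle, independently, with probability $1-\rho$. In an idle letter the forecast, the state and the output all equal a special symbol.

\begin{theorem}\label{thm:bounds}
Fix $J$ and $g$. For all sufficiently large $b$, all $j$ and all $\lambda$,
\begin{align}
C(\Lk_j\times\Ky_j)&\ge\Lambda, & C(W_\lambda)&\ge\Lambda\sum_{t=1}^J\min(\lambda_{t-1},\lambda_t),\label{eq:lower}\\
C(\Lk_j),\,C(\Ky_j)&\le\frac{8\Lambda}{g}, & C(W_\lambda)&\le\Lambda\Big(1-\max_t\lambda_t+\frac{16}{g}\Big).\label{eq:upper}
\end{align}
If $\Lk_j$, $\Ky_j$ and $W_\lambda$ are each thinned by $\rho$, the same bounds hold with their right sides multiplied by $\rho$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:add}]
Take $J=1$, $W=\Lk_1$ and $W'=\Ky_1$, so that $\log|\mathcal Y|=(1+1/g)\Lambda$. Part 1 follows for $g\ge8/\epsilon$, and the code of block length one is (\ref{eq:swap}) below. For part 2, take $g\ge8/\epsilon^2$ and $\Lambda\ge1/\epsilon$, and thin both channels by $\rho=1/(\epsilon\Lambda)$.
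\end{IEEEproof}

\section{Proof of Achievability}\label{sec:ach}

In this section we prove (\ref{eq:lower}). The scheme uses no binning. At each stage, the encoder copies nature's choice in one channel into the other channel.

\begin{IEEEproof}
Consider one lock and one key of level $j$, and a message $z\in\mathbb F_j^{d_j}$.

\emph{Encoding:} The encoder chooses
\begin{equation}
A_{\Lk}=F_{\Ky},\quad A_{\Ky}=F_{\Lk}+z,\qquad\text{and then}\qquad X_{2,\Lk}=N_{\Ky},\quad X_{2,\Ky}=N_{\Lk}.\label{eq:swap}
\end{equation}

\emph{Decoding:} The two curves satisfy $\Pi_{\Ky}=\Pi_{\Lk}+z$, and they are evaluated at the same point. The decoder subtracts the two values and obtains $z$. This conveys $\Lambda$ bits without error.

\emph{Pairing:} In $W_\lambda$ the types $T^n$ are known at both encoding stages and at the decoder. Fix $\eta\in(0,1)$ and put $n_j=\lfloor(1-\eta)n\min(\lambda_{j-1},\lambda_j)\rfloor$. For each $j$ and each $k\le n_j$, apply (\ref{eq:swap}) to the lock in the $k$th letter of type $j-1$ and the key in the $k$th letter of type $j$. Both have level $j$, and no component is used twice.

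\emph{Probability of error:} An error requires that, for some $j$, there are fewer than $n_j$ letters of type $j-1$ or of type $j$. By the law of large numbers this has vanishing probability. Letting $\eta\to0$ gives (\ref{eq:lower}). For thinned channels, the same pairing is applied to the letters that are not idle, with the numbers of pairs multiplied by $\rho$.
\end{IEEEproof}

\section{Proof of Converse}\label{sec:conv}

In this section we prove (\ref{eq:upper}). We show that, given the message, the outputs of keys of low level and locks of high level have nearly full joint entropy. For a key, the reason is that $g$ possible outputs reveal the long forecast. For a lock, the reason is the following theorem.

We use \cite[Thm.~1.6]{EOT} for the hyperplane $\{\theta=0\}$ in affine space of dimension $d+1$. The graph of a polynomial map $\pi:\mathbb F\to\mathbb F^d$ of degree less than $g$ is an irreducible curve of degree at most $g$. It passes through $(0,\pi(0))$ and does not lie in the hyperplane. Restricted to such graphs, the theorem states the following. There is a constant $\kappa(d,g)\ge0$ such that, for every finite field $\mathbb F$ and every $f:\mathbb F\times\mathbb F^d\to[0,\infty)$,
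\begin{equation}
\sum_{w\in\mathbb F^d}f^*(w)^{d+1}\le2^{\kappa(d,g)}|\mathbb F|^d\sum_yf(y)^{d+1},\qquad f^*(w)=\max_{\pi:\,\pi(0)=w}\ \sum_{\theta\in\mathbb F}f(\theta,\pi(\theta)).\label{eq:EOT}
\end{equation}
Put $\kappa=\max_j\kappa(d_j,g)$, which does not depend on $b$. From now on, $b$ is so large that
\begin{equation}
\kappa+2g^J\ell\le\Lambda/g.\label{eq:large}
\end{equation}

\begin{lemma}\label{lem:lock}
Let $\Pi$ be a random curve of level $j$, let $\Theta$ be a random point of $\mathbb F_j$, and let $U$ be a further random variable, with any joint law. Put $F=\Pi(0)$ and $Y=(\Theta,\Pi(\Theta))$. Then
\[
H(F|U)-H(Y|U)\le\kappa+2d_j\big(b_j-H(\Theta|\Pi,U)\big).
\]
\end{lemma}
\begin{IEEEproof}
It suffices to treat constant $U$ and then average. Put $p=d_j+1$ and $f(y)=P_Y(y)^{1/p}$. By Jensen's inequality,
\[
H(Z)+E\log\phi(Z)\le\log\sum_z\phi(z)
\]
for every random variable $Z$ and every $\phi\ge0$ that is positive on its support. Apply this to $\Theta$ given $\Pi=\pi$, with $\phi(\theta)=f(\theta,\pi(\theta))$, and average over $\pi$. This gives
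\[
H(\Theta|\Pi)-H(Y)/p\le E\log f^*(F).
\]
Apply it next to $F$, with $\phi=(f^*)^p$. Since $\sum_yf(y)^p=1$, inequality (\ref{eq:EOT}) gives
\[
H(F)+pE\log f^*(F)\le\kappa+d_jb_j\le\kappa+pb_j .
\]
Hence $H(F)-H(Y)\le\kappa+p(b_j-H(\Theta|\Pi))$. The last bracket is nonnegative and $p\le2d_j$.
\end{IEEEproof}

Now consider a single parallel use of $m$ components, each a lock or a key of any level. Write $\mathbf F,\mathbf N,\mathbf Y$ for all their forecasts, random variables $N$ and outputs. A message $M$ is independent of $(\mathbf F,\mathbf N)$. The actions, and hence all the curves, are functions of $G=(M,\mathbf F)$. The inputs are functions of $(G,\mathbf N)$.

\begin{lemma}\label{lem:block}
Fix $t\in\{0,\dots,J\}$. Call a component \emph{blocked} if it is a key of level at most $t$ or a lock of level greater than $t$. Let $m_*$ be the number of components that are not blocked. Then
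\[
I(M;\mathbf Y)\le(m_*+8m/g)\Lambda .
\]
\end{lemma}
\begin{IEEEproof}
Let $\mathcal K$ be the set of blocked keys. Number the blocked locks $1,\dots,u$ so that their levels $j(1),\dots,j(u)$ are nondecreasing. Thus $F^u$ and $Y^u$ refer to the blocked locks, and $u+|\mathcal K|=m-m_*$.

\emph{Step 1: The keys.} Keep $G$, and draw $g$ copies of $\mathbf N$, independent of each other and of $G$. Running the second encoding stage on each copy gives outputs $\mathbf Y^{(1)},\dots,\mathbf Y^{(g)}$. Each pair $(G,\mathbf Y^{(s)})$ has the law of $(G,\mathbf Y)$.

In a key $k$, the $g$ heads are independent and uniform on $g^3$ values. They are distinct except with probability at most $\binom g2g^{-3}\le1/g$. The outputs show whether they are distinct, and if so they determine the curve, and hence $F_k$. Since $F_k$ has $(g-1)\Lambda$ bits,
\begin{equation}
H(F_k|Y_k^{(1)},\dots,Y_k^{(g)})\le\Lambda.\label{eq:interp}
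\end{equation}
Therefore
\begin{align}
gH(Y_{\mathcal K}|M,F^u)&\stackrel{(a)}{\ge}H(Y_{\mathcal K}^{(1)},\dots,Y_{\mathcal K}^{(g)}|M,F^u)\nonumber\\
&\ge I(F_{\mathcal K};Y_{\mathcal K}^{(1)},\dots,Y_{\mathcal K}^{(g)}|M,F^u)\nonumber\\
&\stackrel{(b)}{\ge}|\mathcal K|(g-2)\Lambda,\label{eq:keys}
\end{align}
where\\
$(a)$ is subadditivity of entropy,\\
$(b)$ uses (\ref{eq:interp}) and the fact that $F_{\mathcal K}$ is uniform and independent of $(M,F^u)$.

\emph{Step 2: The locks.} Let $m_j$ be the number of blocked components of level $j$, and let $\Theta_{(j)}$ collect their points. These components are keys for $j\le t$ and locks for $j>t$. The tails in the locks are uniform and independent of each other and of $G$. So, for $j>t$,
\begin{equation}
H(\Theta_{(j)}|G,\Theta_{(1)},\dots,\Theta_{(j-1)})\ge H(\Theta_{(j)}|G)-\sum_{j'<j}H(\Theta_{(j')})\ge m_j(b_j-\ell)-\sum_{j'<j}m_{j'}b_{j'}.\label{eq:points}
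\end{equation}
Put $V=(M,Y_{\mathcal K})$ and $U_i=(V,Y^{i-1},F_{i+1}^u)$. Then
\begin{align}
H(F^u|V)-H(Y^u|V)&\stackrel{(a)}{=}\sum_{i=1}^u\big[H(F_i|U_i)-H(Y_i|U_i)\big]\nonumber\\
&\stackrel{(b)}{\le}\sum_{i=1}^u\Big[\kappa+2d_{j(i)}\big(b_{j(i)}-H(\Theta_i|\Pi_i,U_i)\big)\Big]\nonumber\\
&\stackrel{(c)}{\le}\sum_{i=1}^u\Big[\kappa+2d_{j(i)}\big(b_{j(i)}-H(\Theta_i|G,\Theta_{\mathcal K},\Theta^{i-1})\big)\Big]\nonumber\\
&\stackrel{(d)}{\le}\sum_{j>t}m_j(\kappa+2d_j\ell)+2\sum_{j>t}\sum_{j'<j}m_{j'}d_jb_{j'}\nonumber\\
&\stackrel{(e)}{\le}\frac{m\Lambda}{g}+\frac{4m\Lambda}{g},\label{eq:locks}
\end{align}
where\\
$(a)$ holds because the $i$th term equals $H(Y^{i-1},F_i^u|V)-H(Y^i,F_{i+1}^u|V)$, so the sum telescopes, as in the Csisz\'ar sum identity,\\
$(b)$ is Lemma~\ref{lem:lock},\\
$(c)$ holds because $(\Pi_i,U_i)$ is a function of $(G,\Theta_{\mathcal K},\Theta^{i-1})$,\\
$(d)$ follows from the chain rule within each level and from (\ref{eq:points}),\\
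$(e)$ uses (\ref{eq:large}) for the first sum, and $d_jb_{j'}=\Lambda g^{j'-j}$ with $\sum_{j>j'}g^{j'-j}\le2/g$ for the second.

\emph{Step 3: Combining the bounds.} By (\ref{eq:locks}) and then (\ref{eq:keys}),
\begin{align*}
H(\mathbf Y|M)&\ge H(Y_{\mathcal K}|M)+H(Y^u|V)\\
&\ge H(Y_{\mathcal K},F^u|M)-5m\Lambda/g\\
&=u\Lambda+H(Y_{\mathcal K}|M,F^u)-5m\Lambda/g\\
&\ge(m-m_*)\Lambda-7m\Lambda/g .
\end{align*}
Subtracting this from $H(\mathbf Y)\le m(1+1/g)\Lambda$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eq:upper})]
By Fano's inequality it suffices to bound $I(M;Y^n)/n$. A code of length $n$ for $\Lk_j$ is a parallel use of $n$ locks, all of which are blocked for $t=0$. For $\Ky_j$, all components are blocked for $t=J$. In both cases Lemma~\ref{lem:block} gives $8\Lambda/g$.

For $W_\lambda$, the types are independent of $M$, so $I(M;Y^n)\le I(M;Y^n|T^n)$. Given $T^n$, we have a parallel use of at most $2n$ components. Fix $t$. In a letter of type $t$ every component is blocked. In a letter of smaller type only the lock is not blocked, and in a letter of larger type only the key is not blocked. So $m_*$ is the number of letters whose type differs from $t$. Averaging Lemma~\ref{lem:block} over $T^n$ gives
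\[
I(M;Y^n|T^n)\le n\Lambda(1-\lambda_t+16/g)\quad\text{for every }t.
\]
For thinned channels, condition also on the set of idle letters. The expectations of $m$ and $m_*$ are then multiplied by $\rho$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:noformula}

By Theorem~\ref{thm:bounds}, a uniform mixture of all $J+1$ types is better than any mixture of half of them, by a fixed fraction of $\Lambda$ once $g$ is large. Up to a bounded error, however, an entropy vector records only $2^\nu-1$ linear functions of $\lambda$. Carath\'eodory's theorem, which is normally used to shrink an auxiliary alphabet, therefore lets us shrink the set of types.

\begin{IEEEproof}
Suppose that $|\Phi(W)-C(W)|\le B<\infty$ for all $W\in\mathcal W$. Let $\gamma$ be a common Lipschitz constant for $\Gamma$ and the $\sigma_k$ in the maximum norm $\|\cdot\|$. Set
\[
J+1=2^{\nu+1},\qquad g=2^{\nu+6}.
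\]

\emph{Step 1: Slack for the side conditions.} The product of admissible distributions for two channels is admissible for the product channel, and the entropy vectors add. The class $\mathcal W$ is closed under products. Taking a high power of the channel in the hypothesis, we obtain $W^\circ\in\mathcal W$ and an admissible distribution whose entropy vector $\h^\circ$ satisfies
\begin{equation}
\sigma_k(\h^\circ)\ge\gamma(\nu+1)\quad\text{for all }k.\label{eq:slack}
\end{equation}
If there are no side conditions, let all alphabets of $W^\circ$ be singletons and let $\h^\circ=0$. Neither $W^\circ$ nor $\h^\circ$ depends on $b$.

\emph{Step 2: Changing the law of the type.} Let $\lambda$ be uniform on $\{0,\dots,J\}$. Choose an admissible distribution for $W_\lambda$ whose entropy vector $\h(\lambda)$ satisfies the side conditions and
\begin{equation}
\Gamma(\h(\lambda))\ge C(W_\lambda)-B-1.\label{eq:opt}
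\end{equation}
Let $\mu$ be any other law of the type. Replace the factor $P_F$ by that of $W_\mu$, and keep all other factors. The result is admissible for $W_\mu$; call its entropy vector $\h(\mu)$.

The conditional law of $(V_1,\dots,V_\nu)$ given $T=t$ is unchanged by this replacement. Call its entropy vector $\h_t$. Since $0\le H(V_I)-H(V_I|T)\le\log(J+1)=\nu+1$, every coordinate of $\h(\mu)-\sum_t\mu_t\h_t$ lies in $[0,\nu+1]$. This holds also for $\mu=\lambda$.

The vectors $\h_t$ lie in $\mathbb R^{2^\nu-1}$. By Carath\'eodory's theorem, there is a $\mu$ with at most $2^\nu$ nonzero entries and $\sum_t\mu_t\h_t=\sum_t\lambda_t\h_t$. For this $\mu$,
\begin{equation}
\|\h(\mu)-\h(\lambda)\|\le\nu+1,\qquad\max_t\mu_t\ge2^{-\nu}.\label{eq:close}
\end{equation}

\emph{Step 3: Comparing capacities.} By (\ref{eq:slack}) and (\ref{eq:close}), the vector $\h(\mu)+\h^\circ$ satisfies the side conditions. It is the entropy vector of an admissible distribution for $W_\mu\times W^\circ\in\mathcal W$. Hence
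\begin{align*}
C(W_\mu)+\log|\mathcal Y^\circ|&\stackrel{(a)}{\ge}C(W_\mu\times W^\circ)\\
&\ge\Gamma(\h(\mu)+\h^\circ)-B\\
&\stackrel{(b)}{\ge}C(W_\lambda)-2B-1-\gamma\big(\nu+1+\|\h^\circ\|\big),
\end{align*}
where\\
$(a)$ is Lemma~\ref{lem:prod},\\
$(b)$ follows from (\ref{eq:opt}), (\ref{eq:close}) and the Lipschitz property.

So $C(W_\lambda)-C(W_\mu)$ is at most a constant that does not depend on $b$. On the other hand, Theorem~\ref{thm:bounds} and (\ref{eq:close}) give
\[
C(W_\lambda)-C(W_\mu)\ge\Lambda\big(1-2^{-\nu-1}\big)-\Lambda\big(1-2^{-\nu}+2^{-\nu-2}\big)=2^{-\nu-2}\Lambda .
\]
Since $\Lambda=bg^J$, this is a contradiction for large $b$.
\end{IEEEproof}

When there are no side conditions, the passage from $\lambda$ to $\mu$ changes no alphabet. For such formulas the theorem therefore remains true if cardinality bounds, depending on the channel alphabets, are imposed on the auxiliary variables.

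\section{Duality of Channel and Source Coding with a Forecast}\label{sec:dual}

The duality principles of \cite{DPS} exchange encoders with decoders, and the channel output with the source. They are offered there as a way to predict the solution of one problem from that of the other. In this section we test them on our model, using the customary pairing of deterministic channels with lossless source coding.

\subsection{The Source Coding Setting}

Let $(X_i,F_i)$ be i.i.d. An encoder maps $X^n$ to an index $M$ of rate $R$. The decoder sees $(M,F^n)$, takes actions $A^n(M,F^n)$, and obtains $S^n$ through a memoryless channel $P_{S|X,A,F}$. It must then recover $X^n$ with vanishing error probability. Without $F$, this is the lossless vending machine problem of Permuter and Weissman \cite{PW}, and their solution extends by standard arguments.

\begin{lemma}\label{lem:source}
The infimum of the achievable rates is
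\begin{equation}
\inf\big[I(U;X)-I(U;F)+H(X|U,F,S)\big],\label{eq:source}
\end{equation}
taken over all distributions $P_{X,F}P_{U|X}P_{S|X,A,F}$ in which $A$ is a function of $(U,F)$.
\end{lemma}
\begin{IEEEproof}
A Wyner--Ziv code \cite{EGK} of rate just above $I(U;X)-I(U;F)$ gives the decoder a sequence $U^n$ that is jointly typical with $(X^n,F^n)$ with high probability. The decoder computes each $A_i$ from $(U_i,F_i)$. By the conditional typicality lemma, $(U^n,X^n,F^n,S^n)$ is then typical with high probability. An independent random binning of $X^n$ at a rate just above $H(X|U,F,S)$ completes the description.

For the converse, the chain $U-X-F$ shows that the bracket in (\ref{eq:source}) equals $H(X|F)-I(X;S|U,F)$. Put $U_i=(M,F^{i-1},F_{i+1}^n)$. Then $U_i-X_i-F_i$ is a Markov chain, and $A_i$ is a function of $(U_i,F_i)$. By Fano's inequality, for some $\epsilon_n\to0$,
\begin{align*}
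nR\ge I(M;X^n|F^n)&\ge nH(X|F)-I(X^n;S^n|M,F^n)-n\epsilon_n\\
&\ge nH(X|F)-\sum_i\big[H(S_i|M,F^n)-H(S_i|X_i,A_i,F_i)\big]-n\epsilon_n\\
&=\sum_i\big[H(X_i|F_i)-I(X_i;S_i|U_i,F_i)\big]-n\epsilon_n .
\end{align*}
Each term of the last sum is at least (\ref{eq:source}).
\end{IEEEproof}

\subsection{The Formula Predicted by Duality}

For a deterministic point-to-point channel, replacing $X$ by $Y$ in (\ref{eq:source}) predicts the capacity
\begin{equation}
\Phi_{\rm d}(W)=\sup\big[I(U;Y)-I(U;F)+H(Y|U,F,S)\big].\label{eq:pred}
\end{equation}
The supremum is over $P_FP_{U|F}P_{S|A,F}P_{X_2|U,F,S}P_{Y|X_2,S}$, with $A$ a function of $(U,F)$. This is the expression that two layers of binning suggest. Without a forecast it reduces to $\max[I(A;Y)+H(Y|A,S)]$, which is Weissman's capacity \cite{Weissman} for a deterministic channel. With a forecast the prediction fails, even when it is applied to blocks of any fixed length.

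\begin{theorem}
For every $k\ge1$ and $\epsilon>0$ there is a deterministic point-to-point channel $W$ with $C(W)>0$ and $\frac1k\Phi_{\rm d}(W^k)\le\epsilon\,C(W)$.
\end{theorem}
\begin{IEEEproof}
Take $J=1$, so that $d_1=g$ and $b=\Lambda/g$, and assume (\ref{eq:large}). We first bound (\ref{eq:pred}) for a single component. The state determines the curve, so $H(Y|U,F,S)\le\Lambda/g$.

In a lock, the tail is independent of $(\Pi,U)$, so $H(\Theta|\Pi,U)\ge b-\ell$. By Lemma~\ref{lem:lock} and (\ref{eq:large}),
\[
I(U;Y)-I(U;F)=\big[H(Y)-H(F)\big]+\big[H(F|U)-H(Y|U)\big]\le2\Lambda/g .
\]

In a key, draw $g$ conditionally independent copies of $(N,X_2)$ given $(U,F)$. Then (\ref{eq:interp}) holds, and so $gH(Y|U)\ge H(F|U)-\Lambda$. It follows that
\[
H(Y|U)+I(U;F)\ge\frac{H(F|U)-\Lambda+I(U;F)}{g}=\frac{(g-2)\Lambda}{g},
\]
and therefore $I(U;Y)-I(U;F)\le3\Lambda/g$. Thus $\Phi_{\rm d}\le4\Lambda/g$ for both components.

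Let $W$ be $W_{(1/2,1/2)}$ thinned by $\rho$. By Theorem~\ref{thm:bounds}, $C(W)\ge\rho\Lambda/2$. In $W^k$, the pattern of locks, keys and idle letters is a function of the forecast and also of the output. The bracket in (\ref{eq:pred}) therefore equals the average of its values conditioned on this pattern.

The conditional value is zero if all letters are idle, and at most $4\Lambda/g$ if exactly one is active. It is always at most the conditional entropy of the output, which is at most $2\Lambda$ times the number of active letters. A given letter is active together with some other letter with probability at most $k\rho^2$. Hence
\[
\frac1k\Phi_{\rm d}(W^k)\le\frac{4\rho\Lambda}{g}+2k\rho^2\Lambda\le\Big(\frac8g+4k\rho\Big)C(W).
\]
It remains to choose $g$ large and $\rho$ small.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

The single-letter solution of the Action-MAC depends on the action being taken before any noncausal observation. With a forecast, the encoder can make two letters imitate each other, and the value of a letter depends on which other letters are available. As a result, capacity is non-additive to the largest possible extent, no formula covered by Theorem~\ref{thm:main} stays within a bounded distance of it, and the duality with lossless source coding breaks down.

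Theorem~\ref{thm:main} concerns formulas that are meant to hold for all finite alphabets, and our alphabets grow with the formula. It does not cover general formulas in several channel letters, minimization over auxiliary channels, or entropy equalities beyond those implied by a factorization. We do not know whether the capacity is computable, or how small the alphabets of a non-additive pair can be. It is also open whether the lossy version of the source coding problem in Section~\ref{sec:dual} behaves like the lossless version or like the channel.

\appendix[Proof of Lemma~\ref{lem:prod}]

Consider a code for $W\times W'$ and put $M=(M_1,M_2)$. Represent the states of $W'$ as $S_i'=\phi(A_i',F_i',\xi_i)$. Here the $\xi_i$ are i.i.d., take finitely many values, and are independent of the messages, the forecasts and all other channel randomness. Put $\Omega=(F'^n,\xi^n)$. By Fano's inequality and the independence of $M$ and $\Omega$,
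\[
n(R_1+R_2-\epsilon_n)\le I(M;Y^n)+n\log|\mathcal Y'|\le I(M;Y^n|\Omega)+n\log|\mathcal Y'|,
\]
where $\epsilon_n\to0$ when the error probability vanishes.

Given $\Omega=\omega$, the sequence $S'^n$ is a function of $(M,F^n)$. The encoders of the code then become valid encoders for $n$ uses of $W$ alone, with $M$ as a common message. They define a discrete channel from $M$ to $Y^n$, which can be used independently on successive blocks. Shannon's coding theorem for this channel gives $I(M;Y^n|\Omega=\omega)\le nC(W)$. Averaging over $\omega$ completes the proof.

\end{document}
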